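# How Cell Dimension Governs Contortion Solving in Cubical Type Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to fill a boundary in cubical type theory is to reparameterise, or *contort*, a cell of the context. We ask how the difficulty of finding a contortion depends on the dimension of the cells in the context. We answer this in every dimension, for well-formed goals of unbounded dimension whose terms are written as formulas. With Dedekind contortions, the problem is coNP-complete for paths and squares, PSPACE-complete for 3-cubes and NEXP-complete from dimension 4. With De Morgan contortions, it is in P for paths, PSPACE-complete for squares and NEXP-complete from dimension 3. With disjunctive contortions, it is in P in every bounded dimension. We also classify goals with all sides specified. Each hardness result holds over one fixed context, and the NEXP bounds refute a published claim of membership in NP. Finally, we give Dedekind goals of size $N$ that can be solved by contortion, but only at size $2^{N^{\Omega(1)}}$, although one Kan filler of linear size solves them.

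## 1. Introduction

Cubical type theories [CCHM18] represent an equality as a path, an equality between paths as a square, and so on. Many proof obligations then ask for a cube with a prescribed boundary. Doré, Cavallo and Mörtberg [DCM26] isolated a language for such problems and built a solver for it. The solver first tries to *contort* a single cell, by applying it to terms built from the connections $\vee,\wedge$ and the reversal $\sim$. If this fails, it pastes cells together by Kan filling.

They show that Kan filling is undecidable, and analyse contortion solving by fixing either the context or the dimension of the goal. Their hardness results are NP-hardness for one-dimensional goals and coNP-hardness over a fixed context. We consider a different parameter. The hypotheses that one contorts are usually paths, squares or 3-cubes. *How does the difficulty depend on their dimension?*

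To see why it matters, take the context
$$b(y,y'):[\,],\qquad a(t,y_1,y_2,y_3):[\,t=0\mapsto b(y_1\wedge y_2\wedge y_3,\ y_1\vee y_2\vee y_3)\,].$$
To match a side of the goal against the face $t=0$ of $a$, we must find three terms with a given meet and join. This constrains three unknown bits at each of exponentially many vertices, so it resembles a succinct instance of 3-SAT. One dimension lower we get 2-SAT.

For contexts whose cells have dimension at most $d$, we obtain the following table. A goal is *total* if all its sides are specified, as in an iterated path type. Inputs are assumed well-formed, terms are formulas, and the dimension of the goal is unbounded. Entries other than P denote completeness.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | fixed $d\ge5$ |
|---|---|---|---|---|---|
| Disjunctive | P | P | P | P | P |
| Dedekind, total goals | P | P | coNP | PSPACE | NEXP |
| Dedekind, arbitrary goals | coNP | coNP | PSPACE | NEXP | NEXP |
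| De Morgan, total or arbitrary goals | P | PSPACE | NEXP | NEXP | NEXP |

Reversals thus make paths easier to contort and squares harder, unless the classes collapse. The coNP-hardness in the third row is [DCM26, Prop. 3.4]. The cartesian theory is polynomial by enumeration [DCM26, Prop. 3.3].

Proposition 3.2 of [DCM26] states that the contortion problem is in NP for all four theories. Since NP $\ne$ NEXP, this is false for Dedekind and De Morgan formulas. The argument given there needs solutions that are small and can be compared quickly. It remains valid for the two weaker theories and for goals of bounded dimension.

**Contributions:** In this paper we

- describe normalisation in terms of the smallest face containing a contortion (§2),
- derive the upper bounds of the table (§3),
- prove matching lower bounds, each over a fixed context with at most two cells (§4), and
- show unconditionally that contortions can be exponentially larger than Kan fillers, and determine whether giving goals in disjunctive normal form restores membership in NP for bounded $d$ (§5).

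## 2. Contorting cubes of bounded dimension

### 2.1. Boundary problems

We recall the language of [DCM26, §2]. A **disjunctive** term is built from variables, $0$, $1$ and $\vee$. A **Dedekind** term may also use $\wedge$, and a **De Morgan** term may also use $\sim$. Terms are compared in the free bounded semilattice, bounded distributive lattice or De Morgan algebra, respectively.

A **cell** $a(\psi)$ consists of a declared name $a$, its **head**, and a tuple of terms $\psi$, a **contortion**. A **boundary** is a list of entries $y_k=e\mapsto t$, where $e\in\{0,1\}$ and $t$ is a cell in the other variables. It is **well-formed** if its entries agree on overlaps. A **context** is a list of declarations $a(y_1,\dots,y_n):[\phi]$, each with a well-formed boundary over the earlier ones. Equality of cells is generated by the reductions
$$a(\psi)\longrightarrow t\langle\psi\rangle\qquad\text{if }(y_k=e\mapsto t)\in\phi\text{ and }\psi_k=e,$$
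where $t\langle\psi\rangle$ denotes substitution. (In [DCM26] a constant may replace $y_k$. Such an entry is vacuous, makes $a$ an abbreviation, or solves the goal outright. This affects nothing below.)

A **goal** is a boundary in variables $x_1,\dots,x_m$. Its **sides** are the faces $x_i=e$ that it specifies. It is **total** if it has all $2m$ sides.

**Problem 2.1** (Disjunctive, Dedekind, DeMorgan). Given a context and a well-formed goal in the respective theory, decide whether some cell of that theory agrees with the goal on every side.

We write $d$ for a bound on the dimensions $n$ of the declarations. Well-formedness is a promise, as it would be for a solver called after type checking. Reductions between problems are polynomial-time many-one.

Let $\mathbf I=\{0<1\}$. Dedekind terms are the monotone functions $\mathbf I^m\to\mathbf I$. De Morgan terms are the monotone functions $\mathbf I^{2m}\to\mathbf I$ of the literals $x_i,{\sim}x_i$, treated as independent [DCM26, §4]. We call elements of these domains **points**. In the De Morgan case $({\sim}r)(p)=1-r(p^*)$, where $p^*$ gives a literal $\lambda$ the value $1-p({\sim}\lambda)$. The side $x_i=e$ then consists of the points with $(x_i,{\sim}x_i)=(e,1-e)$.

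A nonconstant term is $0$ at the least point $\bot$ and $1$ at the greatest point $\top$. Constancy can therefore be tested by two evaluations.

### 2.2. Normal forms and carriers

A cell is **normal** if no reduction applies to it. Each reduction moves the head earlier in the context. Hence a cell with the same head as its normal form is already normal.

**Lemma 2.2.** *Normal forms are unique, and two cells are equal exactly when their normal forms have the same head and equal arguments. Normal forms can be computed in polynomial time, with arguments given as circuits.*

*Proof.* We use induction on the context. Let $a$ be the last declaration. Any two reducts of $a(\psi)$ are equal over the earlier declarations, because the boundary of $a$ is well-formed and equality is stable under substitution. They therefore have the same normal form. So normal forms are well defined and invariant under the generating equations. Computing one takes at most one reduction per declaration, and each needs only constancy tests. ∎

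**Definition 2.3.** The **carrier** of $\psi=(\psi_1,\dots,\psi_n)$ is the face of the $n$-cube that fixes $y_k=e$ exactly when $\psi_k=e$. For a fixed declaration $a$ and a face $G$, let $c_G(f_G)$ be the normal form of $a$ restricted to $G$. Thus $f_G$ is a tuple of terms in the free coordinates of $G$.

Write $c_F(\theta_F)$ for the normal form of the goal on a side $F$. We say that $G$ **fits** $F$ if $c_G=c_F$. In that case we consider the condition
$$C(F,G):\qquad \psi|_F\text{ lies in }G\quad\text{and}\quad f_G(\psi|_F)=\theta_F .$$

**Lemma 2.4.**

1. *If $\psi$ has carrier $G$, the normal form of $a(\psi)$ is $c_G(f_G(\psi))$.*
2. *If $C(F,G)$ holds, then $a(\psi)$ agrees with the goal on $F$.*
3. *If $a(\psi)$ agrees with the goal on $F$, then the carrier of $\psi|_F$ fits $F$, and $C(F,G)$ holds for every fitting $G$ that contains this carrier.*

*Proof.* Whenever $\psi$ lies in $G$, we have $a(\psi)=c_G(f_G(\psi))$. This gives (2).

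For (1), the terms substituted into $f_G$ are nonconstant, so they and their reversals are $0$ at $\bot$ and $1$ at $\top$. Hence $f_G(\psi)$ has the same constant components as $f_G$, and no reduction applies.

For (3), the carrier fits by (1). For a fitting $G$ containing it, $c_G(f_G(\psi|_F))$ has the same head as its normal form $c_F(\theta_F)$, so it is that normal form. ∎

We call $F$ **rigid** if $c_F=a$. On a rigid side, agreement with the goal just means $\psi|_F=\theta_F$, which is $C(F,G)$ for $G$ the whole cube.

## 3. Finding contortions

It suffices to look for normal solutions $a(\psi)$. For bounded $d$ we try each $a$ and each possible carrier $H$ of $\psi$, that is, each face with $c_H=a$. Polynomially many case distinctions of this kind do not affect membership in P, coNP or PSPACE. We write $n$ for the dimension of $a$ and omit the trivial case $n=0$.

By Lemma 2.4(1), the carrier on a non-rigid side is a proper face of $H$. Let $K_F$ be the set of coordinates that are free in $H$ but on which $\psi|_F$ is constant. In the Dedekind and disjunctive theories, a side $x_i=e$ contains the point $(e,\dots,e)$. Hence:

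> **(K)** If $F$ is the side $x_i=e$, then $\psi_k|_F=e$ for all $k\in K_F$. If $F$ is not rigid, then $K_F\neq\emptyset$.

### 3.1. Contortions as satisfying assignments

We treat the bits $\psi_k(p)$ as Boolean unknowns. Monotonicity is a set of 2-clauses, and $C(F,G)$ imposes one condition at each point of $F$, computable in polynomial time.

**Proposition 3.1.** *Dedekind and DeMorgan are in NEXP, even for unbounded $d$. Dedekind is in PSPACE for $d\le3$, and DeMorgan is in PSPACE for $d\le2$.*

*Proof.* For NEXP, guess $a$, the truth tables of $\psi$ and a fitting face for each side. Then check all the conditions.

For PSPACE, run through all choices of fitting faces, using the whole cube on rigid sides and proper faces on the others. Rigid sides give unit clauses. At a point $p$ of another side we get unit clauses and a condition involving at most $n-1$ coordinates $k$. It mentions only $\psi_k(p)$ in the Dedekind case, and only $\psi_k(p)$ and $\psi_k(p^*)$ in the De Morgan case. Under our hypotheses these are at most two unknowns.

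We thus have a 2-CNF with exponentially many unknowns whose clauses can be recognised in polynomial time. Its satisfiability reduces to reachability in its implication graph, which takes polynomial space by Savitch's theorem. ∎

One dimension lower, the conditions separate into coordinates. A **box condition** $B$ requires $\psi(p)\in B_1(p)\times\dots\times B_n(p)$ at every point, where the sets $B_k(p)\subseteq\mathbf I$ are computable in polynomial time.

**Lemma 3.2.** *Given polynomially many pairs of box conditions, the existence of a monotone $\psi$ satisfying a member of each pair is in coNP. If $\psi$ is only required on a listed subposet of polynomial size, it is in P.*

*Proof.* Say that $B$ and $B'$, possibly equal, *conflict* if $0\notin B_k(p)$ and $1\notin B'_k(q)$ for some $k$ and some $p\le q$. Conflicting conditions cannot both hold. A family without conflicts is satisfied by putting $\psi_k(q)=1$ exactly when some member has $0\notin B_k(p)$ at some $p\le q$.

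Choosing members without conflicts is a 2-SAT instance of polynomial size. Its unsatisfiability is certified by listing enough conflicts with their witnesses. On a small subposet we can compute all conflicts. ∎

**Proposition 3.3.** *Dedekind is in coNP for $d\le2$.*

*Proof.* We give each side at most two **options** $C(F,G)$. A rigid side has the single option $\psi|_F=\theta_F$.

Let $F$ be a non-rigid side $x_i=e$. If $\dim H\le1$, its carrier is one of at most two vertices properly contained in $H$. If $\dim H=2$, then by (K) its carrier is the vertex $(e,e)$ or one of the two edges through it. By Lemma 2.4 we need only the maximal fitting faces among these candidates, and there are at most two.

Every subset of an edge is a product. So each option is a box condition, and Lemma 3.2 applies. ∎

### 3.2. Solving total goals

In a total Dedekind goal, most points lie on both a 0-side and a 1-side. By (K), this removes two unknowns at such a point instead of one.

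**Proposition 3.4.** *For total goals, Dedekind is in PSPACE if $d\le4$ and in coNP if $d\le3$.*

*Proof.* Consider a normal solution $a(\psi)$. Call $x_i$ *special* if $\psi_k=x_i$ for some $k$. There are at most $n$ special variables. Let $K^e$ be the union of the sets $K_F$ over the sides $x_i=e$ of non-special variables. Then $K^0\cap K^1=\emptyset$. Indeed, if $\psi_k$ is $0$ on $x_i=0$ and $1$ on $x_j=1$, these sides are disjoint, so $i=j$ and $\psi_k=x_i$.

Let $R$ be the set of non-special variables with no rigid side. Call a point *generic* if its coordinates in $R$ include both $0$ and $1$. At most $2^{n+1}$ points are neither generic nor on a rigid side.

We enumerate the special variables, the carriers on their sides, the disjoint sets $K^0,K^1$, and the values of $\psi$ at those few points. This gives polynomially many cases. Throughout, we discard a case if a carrier does not fit or contradicts (K). Let $B$ be the box condition prescribing $\psi$ at those points and on the rigid sides. It allows at most one value at each non-generic point.

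For $n\le4$, run through all choices of the remaining carriers. A generic point lies on a non-rigid 0-side and a non-rigid 1-side, so two distinct coordinates of $\psi$ are fixed there. After substituting the fixed values, at most two unknowns remain at each point. We conclude as in Proposition 3.1.

Now let $n\le3$. If $R=\emptyset$, then $B$ determines $\psi$ and all carriers, so we have a single box condition. Otherwise $K^0$ and $K^1$ are nonempty, and by symmetry we may assume $|K^1|=1$ and $|K^0|\le2$. The condition on each side is then known, except on the non-rigid 0-sides of non-special variables. Let $C$ be the conjunction of $B$ and the known conditions.

On a remaining side $F$, the carrier arises from $H$ by setting a nonempty subset of $K^0$ to $0$. At most two of these faces $G$ are maximal among the fitting ones. For each, form the conjunction of $C(F,G)$ with $C$ at the points of $F$. This is a box condition. At a generic point it fixes a coordinate in $K^0$ and the coordinate in $K^1$, and at any other point of $F$ it allows at most one value.

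Every generic point lies on such a side $F$. It only remains to impose $C$ at the non-generic points, where it is a box condition too. Lemma 3.2 applies. ∎

For squares, well-formedness lets us ignore all but polynomially many points.

**Proposition 3.5.** *For total goals, Dedekind is in P if $d\le2$.*

*Proof.* Let $S$ be the set of points with at most two zeros or at most two ones. We look for a monotone $\chi:S\to\mathbf I^n$ that sends $\bot,\top$ to the bottom and top of $H$ and satisfies, on $S$, one option from Proposition 3.3 for each side. By Lemma 3.2 this takes polynomial time. A solution with carrier $H$ restricts to such a $\chi$. We show that any such $\chi$ extends to a solution.

Write $\bot_E,\top_E$ for the extreme points of a face $E$ of the goal cube. Write $\bot_i$ for the least point of $x_i=1$, and $\top_j$ for the greatest point of $x_j=0$. Call $E$ *full* if $\chi(\bot_E)=\chi(\bot)$ and $\chi(\top_E)=\chi(\top)$. Full sides are rigid, since the options of other sides use proper faces of $H$. As $n\le2$,
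$$\chi(\bot)<y\le y'<\chi(\top)\quad\Longrightarrow\quad y=y'.\tag{1}$$

*Defining $\psi$.* Put $\psi=\chi$ on $S$. If $p\notin S$ lies on a full side $F$, put $\psi(p)=\theta_F(p)$. If it lies on none, (1) gives $\chi(\bot_i)=\chi(\top_j)$ whenever $p_i=1$ and $p_j=0$, and we let $\psi(p)$ be this common value. In all cases, and for any choice of $F$,
$$\chi(\bot_i)\le\psi(p)\le\chi(\top_j)\qquad\text{if }p_i=1,\ p_j=0.\tag{2}$$
On a full side this follows from $\theta_F(p)\ge\theta_F(\bot_F\vee\bot_i)=\chi(\bot_F\vee\bot_i)$ and its dual.

*The choice of $F$ is irrelevant.* Let $F,F'$ be full sides through $p\notin S$, and let $E=F\cap F'$. If $E$ is full, then $\theta_F|_E$ and $\theta_{F'}|_E$ have carrier $H$. The corresponding cells are normal, so well-formedness gives $\theta_F=\theta_{F'}$ on $E$.

A full 0-side and a full 1-side through $p$ always have full intersection. So if both kinds occur, all full sides agree at $p$. By symmetry, the remaining case is that only 0-sides through $p$ are full and $E$ is not full. For $p_i=1$ we then have
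$$\chi(\bot)<\chi(\bot_i)\le\theta_F(p)\le\chi(\top_E)<\chi(\top).$$
Thus $\theta_F(p)=\chi(\top_E)$ by (1), and likewise for $F'$.

*Monotonicity.* Let $p<q$ differ in one coordinate and not both lie in $S$. They share a side $x_i=1$ and a side $x_j=0$. If either side is full, $\psi$ is monotone on it. Otherwise $\psi(p)=\psi(q)$ by (1) and (2).

*Agreement with the goal.* This is clear on full sides. By symmetry, consider a side $F=(x_j=0)$ that is not full, with chosen option $C(F,G)$. On $F$ we have $\chi(\bot)\le\psi\le\chi(\top_j)$, so $\psi|_F$ lies in $G$. Let $p\in F\setminus S$, choose $i$ with $p_i=1$, and put $E=F\cap(x_i=1)$.

If $\chi(\bot_i)=\chi(\top_j)$, then $\psi$ and $\theta_F$ are constant on $E$. The equation $f_G(\psi)=\theta_F$ therefore carries over from $\bot_i$ to $p$.

Otherwise $\chi(\bot_i)=\chi(\bot)$ by (1), so the side $x_i=1$ is full. Also $\theta_F(\bot_i)=\theta_F(\bot)$, so $c_F(\theta_F|_E)$ is still normal. By well-formedness it equals $a(\psi|_E)=c_F(f_G(\psi|_E))$. The last cell has the head of its normal form, so $f_G(\psi)=\theta_F$ on $E$. ∎

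### 3.3. De Morgan paths and disjunctive cubes

**Proposition 3.6.** *DeMorgan is in P for $d\le1$.*

*Proof.* We first show that De Morgan terms on the sides which agree on intersections extend to the whole cube. Let $p\le q$ lie on $x_i=e$ and $x_j=e'$, respectively. If $i=j$, then $e=e'$, because $(0,1)$ and $(1,0)$ are incomparable. If $i\ne j$, replace the values of $x_j,{\sim}x_j$ in $p$ by those in $q$. The result lies between $p$ and $q$ and on both sides. The glued function is therefore monotone on the union of the sides. Extend it by sending a point to $1$ exactly when it lies above a point with value $1$.

For a path $a$, each side has at most two candidates for $\psi|_F$. These are $\theta_F$ if $F$ is rigid, and otherwise the constants $e$ with $a(e)=c_F(\theta_F)$. Let $r,r'$ be the restrictions of two candidates to the intersection of their sides. Well-formedness gives $a(r)=a(r')$. If both terms are nonconstant, both cells are normal, so $r=r'$. Otherwise constancy tests decide whether $r=r'$. Choosing candidates that agree pairwise is thus a 2-SAT instance computable in polynomial time. ∎

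There are exponentially many disjunctive contortions even over a fixed context. We avoid listing them by identifying variables that behave alike, as is done for full graph homomorphisms [FH08].

**Proposition 3.7.** *Disjunctive is in P for every fixed $d$.*

*Proof.* A disjunctive contortion preserves binary joins. Given $H$, it sends $\bot$ to the bottom of $H$ and is specified by the values $v_i=\psi(\bot_i)\in H$. A condition $C(F,G)$ holds as soon as it holds at the least point of $F$ and the points of $F$ covering it.

The carrier on $x_i=0$ is $H$ unless some $\psi_k$ equals $x_i$. So we can enumerate the carriers on all 0-sides in polynomial time. Their conditions become a test at $\bot$ and unary constraints on the $v_j$.

Let $J$ be the set of $i$ for which $x_i=1$ is a side. Its carrier is the interval from $v_i$ to the top of $H$. Whether this fits is a unary constraint, and the rest of the condition has the form
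$$\Phi(v_i,v_j)=\theta_{ij}\qquad(i\in J,\ 1\le j\le m).$$
Here $\theta_{ij}$ is the value of $\theta_{(x_i=1)}$ at $\bot_i\vee\bot_j$, and $\Phi(v,w)=f_{[v,\top_H]}(v\vee w)$ does not depend on $i$ or $j$.

Suppose $v$ is a solution. Choose a set $Z$ of at most $2^{n+1}$ indices with $v(Z)=v(\{1,\dots,m\})$ and $v(Z\cap J)=v(J)$. We enumerate $Z$ and $v|_Z$, and put $v'=v$ on $Z$. For each other $i$, pick any $v'_i\in v(Z)$ that satisfies its unary constraints and its equations with indices in $Z$. Finally, test whether $v'$ is a solution.

For the correct guess such values exist, and the test succeeds. Indeed, given $i\in J$ and $j$, pick $z\in Z$ with $v_z=v'_j$ and $z'\in Z\cap J$ with $v_{z'}=v_i$. Then
$$\Phi(v'_i,v'_j)=\theta_{iz}=\Phi(v_i,v_z)=\Phi(v_{z'},v'_j)=\theta_{z'j}=\Phi(v_i,v_j)=\theta_{ij}.\qquad∎$$

## 4. Hardness of contortion solving

### 4.1. Splitting monotone functions

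Our PSPACE and NEXP lower bounds all go through one problem. For a tuple $s$, write $\bigwedge s$ and $\bigvee s$ for the meet and join of its components.

**Problem 4.1** ($\mathrm{Split}_n$). Given monotone formulas $l_1,\dots,l_n,L,U$ with $\bigwedge l\le L$, decide whether there are monotone functions $s_1,\dots,s_n$ with
$$l_k\le s_k\ \text{ for all }k,\qquad \bigwedge s\le L,\qquad U\le\bigvee s.$$

An instance is **tight** if $\bigwedge l=L$ and $\bigvee l\le U$. Any instance can be made tight by replacing $l_k$ with $l_k\vee L$ and $U$ with $U\vee L\vee\bigvee l$. Solutions of the new instance solve the old one, and an old solution gives the new solution $(s_k\vee L)_k$. For a tight instance, replacing $s_k$ by $s_k\wedge U$ makes a solution **exact**, meaning that $\bigwedge s=L$ and $\bigvee s=U$.

**Proposition 4.2.** *$\mathrm{Split}_2$ is PSPACE-hard, and $\mathrm{Split}_n$ is NEXP-hard for $n\ge3$. This holds even if the $l_k$ are distinct variables $w_k$, $L$ is in disjunctive normal form (DNF), and $U$ is in conjunctive normal form (CNF).*

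*Proof.* Let $[n]=\{1,\dots,n\}$. We first consider unknown colourings $g:\{0,1\}^N\to[n]$ and $h:\{0,1\}^{N'}\to[n]$, subject to a bounded number of rules of two kinds.

- A *binary rule* has a CNF $\gamma(\alpha,\beta)$ and a set $W$ of $n-2$ colours. It requires $W\cup\{g(\alpha),h(\beta)\}\ne[n]$ whenever $\gamma(\alpha,\beta)$ holds.
- A *unary rule* has a CNF $\gamma(\beta)$ and a set $W=[n]\setminus\{k\}$. It requires $h(\beta)\neq k$ whenever $\gamma(\beta)$ holds.

*The rules are hard to satisfy.* Let a graph on $\{0,1\}^N$ be given by a circuit. Represent an edge by a string $\varepsilon$ that lists its endpoints $u(\varepsilon),v(\varepsilon)$ and the values of all gates. The valid edge strings are then defined by a CNF of polynomial size. The rules below are imposed only for valid strings.

For $n=2$, take the configuration graph of a halting deterministic polynomial-space machine on a given input. Assume that it has a unique rejecting configuration and makes at least one step. Binary rules express $g(u(\varepsilon))=h(\varepsilon)=g(v(\varepsilon))$. Unary rules give colour 1 to edges leaving the initial configuration and colour 2 to edges entering the rejecting one. These rules are satisfiable exactly when the two configurations lie in different undirected components. By determinism, this means that the machine accepts.

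For $n=3$, we use that 3-colourability of graphs given by circuits is NEXP-complete [PY86], together with a standard list-colouring gadget. Let $\beta$ range over pairs $(\varepsilon,k)$, with colours taken modulo 3. For each $k$, impose

- the unary rule $h(\varepsilon,k)\ne k$,
- the binary rule with $W=\{k+2\}$ for $\alpha=u(\varepsilon)$, and
- the binary rule with $W=\{k+1\}$ for $\alpha=v(\varepsilon)$.

Given the first rule, the second says that $g(u(\varepsilon))=k$ implies $h(\varepsilon,k)=k+2$. The third says that $g(v(\varepsilon))=k$ implies $h(\varepsilon,k)=k+1$. So a suitable $h$ exists exactly when $g$ is a proper colouring.

*Encoding the rules.* Take variables $x_t^0,x_t^1$ for each bit of $\alpha$, variables $y_t^0,y_t^1$ for each bit of $\beta$, and $w_1,\dots,w_n$. Put $x^\alpha=\bigwedge_t x_t^{\alpha_t}$ and $y^\beta=\bigwedge_t y_t^{\beta_t}$. Let
$$U=\bigwedge_t(x_t^0\vee x_t^1)\ \vee\ \bigwedge_t(y_t^0\vee y_t^1).$$
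This is the join of all $x^\alpha$ and $y^\beta$, and it has a CNF with $NN'$ clauses. For a rule $\rho$ with data $\gamma,W$, let $L_\rho$ be the join of

- all $x_t^0\wedge x_t^1$ and all $y_t^0\wedge y_t^1$,
- all $w_k$ with $k\notin W$,
- for each clause of $\gamma$, the meet of the variables saying that its literals are false, and
- if $\rho$ is unary, all the variables $x_t^0,x_t^1$.

Let $L=\bigwedge_\rho L_\rho$. Then $\bigwedge w\le L$. As there are boundedly many rules, $L$ has a DNF of polynomial size.

Suppose $g,h$ satisfy the rules, and put
$$s_k=w_k\vee\bigvee_{g(\alpha)=k}x^\alpha\vee\bigvee_{h(\beta)=k}y^\beta.$$
Only $\bigwedge s\le L$ needs checking. At a point where $L_\rho=0$, at most one $x^\alpha$ and at most one $y^\beta$ hold, and $w_k=0$ for $k\notin W$. If $\rho$ is binary, $\bigwedge s=1$ would require both an $x^\alpha$ and a $y^\beta$, supplying the two colours outside $W$. But then $\gamma(\alpha,\beta)$ holds and $\rho$ is violated. If $\rho$ is unary, no $x^\alpha$ holds, and a $y^\beta$ supplying the missing colour would again violate $\rho$.

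Conversely, let $s$ be a solution. At the least point satisfying $x^\alpha$ we have $U=1$. Choose $g(\alpha)$ so that $s_{g(\alpha)}=1$ there, and choose $h(\beta)$ likewise. Suppose a binary rule $\rho$ applies to $(\alpha,\beta)$, and take the least point satisfying $x^\alpha\wedge y^\beta\wedge\bigwedge_{k\in W}w_k$. There $L_\rho=0$, while $s_k=1$ for all $k\in W\cup\{g(\alpha),h(\beta)\}$. This set is therefore not $[n]$. For unary rules, omit $x^\alpha$.

*Increasing $n$.* Add a fresh variable $w_{n+1}$ and replace $L$ by $L\wedge w_{n+1}$. An old solution extends by $s_{n+1}=w_{n+1}$. In a new solution, $s_{n+1}$ vanishes at the greatest point of the face $w_{n+1}=0$, and hence on that whole face. The restrictions of $s_1,\dots,s_n$ to this face therefore have join at least $U$. Their meet is at most $(\bigwedge s)|_{w_{n+1}=1}\le L$, so they solve the old instance. ∎

### 4.2. Encoding splittings with Dedekind contortions

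Fix an instance of $\mathrm{Split}_n$ in a nonempty list of variables $x$, and take fresh variables $i,j$. We interpolate along $j$ between the lower bounds and a solution $s$:
$$\widehat U=\bigvee l\ \vee\ (j\wedge U),\qquad \widehat s_k=l_k\vee(j\wedge s_k).$$
If the instance is tight and $s$ is exact, then $\bigwedge\widehat s=L$ and $\bigvee\widehat s=\widehat U$.

**Definition 4.3.** The contexts $\Gamma_n$ and $\Gamma'_n$ consist of a square $b$ with empty boundary, followed respectively by
$$a(t,y_1,\dots,y_n):[\,t=0\mapsto b(\textstyle\bigwedge y,\bigvee y)\,],$$
$$a(t,t',y_1,\dots,y_n):[\,t=0\mapsto b(\textstyle\bigwedge y,\bigvee y)\mid t'=1\mapsto b(\bigwedge y,\bigvee y)\,].$$

**Proposition 4.4.** *$\mathrm{Split}_n$ reduces to Dedekind over $\Gamma_n$, and to Dedekind with total goals over $\Gamma'_n$.*

*Proof.* Make the instance tight. Over $\Gamma_n$, pose the goal
$$[\,i=0\mapsto b(L,\widehat U)\ \mid\ j=0\mapsto a(i,l)\,]\tag{3}$$
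in the variables $i,j,x$. Both entries restrict to $b(\bigwedge l,\bigvee l)$, so the goal is well-formed. An exact solution $s$ gives the solution $a(i,\widehat s)$.

Conversely, $a(i,l)$ is normal, so a solution of (3) has the form $a(\tau,\sigma)$ with $\sigma|_{j=0}=l$. On $i=0$ it must reduce to head $b$, so $\bigwedge\sigma=L$ and $\bigvee\sigma=\widehat U$ there. Put $s=\sigma|_{i=0,j=1}$. Monotonicity in $j$ gives $l\le s$, so $s$ solves the instance.

Over $\Gamma'_n$, use the variables $j,x$. Put $a(\bigwedge x,\bigvee x,l)$ on $j=0$, and the restriction of $b(L,\widehat U)$ on every other side. This is well-formed, because each side of an $x$-variable makes $\bigwedge x=0$ or $\bigvee x=1$. An exact solution gives $a(\bigwedge x,\ j\vee\bigvee x,\ \widehat s)$. Conversely, a solution has the form $a(\tau,\tau',\sigma)$, and $\sigma|_{j=1}$ solves the instance as before. ∎

**Proposition 4.5.** *Dedekind with total goals is coNP-hard over the 3-sphere, that is, over a point $\star$ and a 3-cube $a$ with $\star$ on all six sides.*

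*Proof.* Equivalence of monotone formulas $r(x),r'(x)$ is coNP-complete [Rei03], and we may assume both are nonconstant. Put $\tau=(i\vee j)\wedge\bigwedge x$ and $\tau'=i\vee j\vee\bigvee x$. The goal is the restriction of $a(\tau,\tau',r)$ on $i=0$, the restriction of $a(\tau,\tau',r')$ on $j=0$, and $\star$ on every other side. All overlaps reduce to $\star$.

The first two sides are normal. The third component of a solution thus restricts to both $r$ and $r'$ on $i=j=0$, so $r=r'$. Conversely, if $r=r'$ then $a(\tau,\tau',r)$ is a solution. ∎

### 4.3. Encoding splittings with De Morgan contortions

A De Morgan term and its reversal can store two independent functions. We use a variant of the twist construction [Kal58], which Cavallo and Sattler [CS26] apply to eliminate reversals.

Take fresh variables $o,o'$. Let $T$ be the term saying that at least three of $o,{\sim}o,o',{\sim}o'$ hold. Then ${\sim}T$ says that at least two hold. For terms $r,r'$ in the other variables, define
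$$\langle r,r'\rangle=T\vee(o'\wedge{\sim}o'\wedge r)\vee(o\wedge{\sim}o\wedge{\sim}r').$$
Its values and those of its reversal are as follows.

| True literals among $o,{\sim}o,o',{\sim}o'$ | $\langle r,r'\rangle$ | ${\sim}\langle r,r'\rangle$ |
|---|---|---|
| at most one | $0$ | $0$ |
| at least three | $1$ | $1$ |
| exactly one for each variable | $0$ | $1$ |
| exactly $o',{\sim}o'$ | $r$ | $r'$ |
| exactly $o,{\sim}o$ | ${\sim}r'$ | ${\sim}r$ |

For $r=(r_1,\dots,r_{2q})$, write $\langle r\rangle=(\langle r_1,r_2\rangle,\dots,\langle r_{2q-1},r_{2q}\rangle)$. Let $\mu(z)=\bigwedge_{k\le q}(z_k\wedge{\sim}z_k)$. Checking each row gives
$$\mu(\langle r\rangle)=\langle\textstyle\bigwedge r,\bigvee r\rangle.\tag{4}$$

**Proposition 4.6.** *$\mathrm{Split}_{2q}$ reduces to DeMorgan with total goals over the context*
$$b(y):[\,],\qquad a(t,z_1,\dots,z_q):[\,t=0\mapsto b(\mu(z))\,].$$

*Proof.* Make the instance tight and use the variables $i,j,o,o',x$. Let $\theta=\langle L,\widehat U\rangle$, and let $\tau$ be the meet of $v\wedge{\sim}v$ over all variables $v\ne j$. The goal is $a(\tau,\langle l\rangle)$ on $j=0$ and the restriction of $b(\theta)$ on every other side.

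The term $\tau$ vanishes on both sides of each $v\neq j$, so (4) shows that the goal is well-formed. It also shows that an exact solution $s$ gives the solution $a({\sim}j\wedge\tau,\langle\widehat s\rangle)$.

Conversely, $\tau$ is nonconstant. A solution therefore has the form $a(\tau',z)$, with $z=\langle l\rangle$ on $j=0$ and $\mu(z)=\theta$ on $i=0$. For $e\in\mathbf I$ and a Boolean assignment $\xi$ to $x$, let $p(e,\xi)$ be the point with
$$(i,{\sim}i)=(0,1),\quad (o,{\sim}o)=(0,0),\quad(o',{\sim}o')=(1,1),\quad(j,{\sim}j)=(e,1),\quad(x_t,{\sim}x_t)=(\xi_t,1).$$
Define monotone functions by
$$s_{2k-1}(\xi)=z_k(p(1,\xi)),\qquad s_{2k}(\xi)=({\sim}z_k)(p(1,\xi)).$$
The point $p(0,\xi)$ lies on $j=0$ and below $p(1,\xi)$, so the fourth row of the table gives $l\le s$. The point $p(1,\xi)$ lies on $i=0$. Evaluating $\mu(z)=\theta$ and its reversal there gives $\bigwedge s=L$ and $\bigvee s=U$. ∎

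**Theorem 4.7.** *For well-formed inputs written as formulas, the complexity of Problem 2.1 is as in the table of §1. Each hardness result holds over a fixed context with at most two cells. In particular, neither Dedekind nor DeMorgan is in NP.*

*Proof.* The upper bounds were proved in §3. The coNP lower bounds are Proposition 4.5 and [DCM26, Prop. 3.4], which uses a single path with empty boundary.

The other lower bounds follow from Proposition 4.2. For $n=2,3$, the context $\Gamma_n$ has dimension $3,4$ and $\Gamma'_n$ has dimension $4,5$, so Proposition 4.4 gives the Dedekind rows. For $q=1,2$, the context of Proposition 4.6 has dimension $2,3$, which gives the De Morgan row. Finally, NP $\neq$ NEXP by the nondeterministic time hierarchy theorem. ∎

## 5. Writing down contortions

### 5.1. Large contortions and small Kan fillers

A solver must also print its solution. We bound the size of this output using the theorem of Razborov, as strengthened by Alon and Boppana [AB87]. For $r=\lfloor\nu^{1/4}\rfloor$, a monotone circuit on $\nu$-vertex graphs that accepts all $r$-cliques and rejects all $(r-1)$-colourable graphs has size $2^{\Omega(\sqrt r)}$. Extracting such a circuit from a proof is the method of monotone interpolation [Kra97].

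**Theorem 5.1.** *Over the four-dimensional context $\Gamma_3$ there are Dedekind goals $\phi_\nu$ of size polynomial in $\nu$ such that*

1. *some Dedekind contortion solves $\phi_\nu$,*
2. *every such contortion has size $2^{\Omega(\nu^{1/8})}$, even if subterms are shared, and*
3. *a single Kan filler, of size linear in that of $\phi_\nu$, solves $\phi_\nu$.*

*Proof.* Assume $r\ge3$. Take variables $w_2,w_3$ and three blocks $X,X',X''$, each with one variable per possible edge. Put
$$D'=\bigvee_\varepsilon(X_\varepsilon\wedge X'_\varepsilon),\qquad D''=\bigvee_\varepsilon(X_\varepsilon\wedge X''_\varepsilon).$$

Since counting has Boolean formulas of polynomial size, so do the following two properties of a graph $X$.

- It is an $r$-clique together with isolated vertices. That is, exactly $r$ vertices are not isolated, and these are pairwise adjacent.
- It is complete multipartite with fewer than $r$ parts. That is, non-adjacency is an equivalence relation, and fewer than $r$ vertices are least in their class.

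In the first formula, push negations to the variables, replace $\neg X_\varepsilon$ by $X'_\varepsilon$, and take the meet with all $X_\varepsilon\vee X'_\varepsilon$. Call the result $\mathrm{Cl}$. Where $D'=0$, it holds exactly when $X$ has the first property and $X'$ is the complement $\overline X$. Obtain $\mathrm{Mp}$ from the second formula in the same way, using $X''$.

Let $\phi_\nu$ be the goal (3) for the tight instance
$$l_1=w_2\vee w_3\vee D'',\quad l_2=w_3\vee D',\quad l_3=w_2\vee\mathrm{Mp},\quad L=\bigwedge l,\quad U=\mathrm{Cl}\vee\bigvee l.$$

(1) Let $Q(X)$ say that $X$ contains an $r$-clique, and put $s=(l_1\vee Q,l_2,l_3)$. Since $\mathrm{Cl}\le Q\vee D'$, we have $U\le\bigvee s$. If $\bigwedge s=1$ and $L=0$ at some point, then $l_1=0$, $Q=1$ and $\mathrm{Mp}=1$ there. As $D''=0$, the graph $X$ would be $(r-1)$-colourable and contain an $r$-clique, which is impossible. So $s$ is a solution, and the proof of Proposition 4.4 gives a contortion.

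(2) Any solving contortion yields a solution $s$ by substituting constants. We claim that $X\mapsto s_1(X,\vec1,\vec0)$, with $w_2=w_3=0$, separates cliques from colourable graphs.

Let $X$ be an $r$-clique with isolated vertices, and consider the point $(X,\overline X,\vec0)$ with $w_2=w_3=0$. Raising $w_2$ gives $l=(1,0,1)$, which forces $s_2=0$. Raising $w_3$ instead gives $l=(1,1,0)$, which forces $s_3=0$. By monotonicity, both vanish at the original point. Since $U=1$ there, $s_1=1$, and hence $s_1(X,\vec1,\vec0)=1$.

Now let $X$ have the second property and at least one edge. At $(X,\vec1,\overline X)$ with $w_2=w_3=0$ we have $l=(0,1,1)$, which forces $s_1=0$. Hence $s_1(X,\vec1,\vec0)=0$. Every $(r-1)$-colourable graph is contained in such an $X$. This proves the claim, and the bound follows from [AB87].

(3) By the rule for fillers [DCM26, Def. 2.12], the goal (3) is solved by
$$\mathsf{fill}^{0\to i}\,k.[\,j=0\mapsto a(k,l)\,]\ b(L,\widehat U).\qquad∎$$

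Algorithm 3 of [DCM26] returns a contortion whenever one exists. When run with Dedekind contortions on these goals, it must therefore return one of the large solutions.

### 5.2. Goals in normal form

One might hope to recover membership in NP by requiring the terms of the goal to be in DNF, that is, joins of meets of literals. For bounded $d$ this works without reversals, but fails with them.

**Proposition 5.2.** *Suppose all terms in the goal are in DNF.*

1. *Dedekind is in NP for every fixed $d$.*
2. *DeMorgan remains NEXP-complete, even for total goals over a fixed context of dimension 4.*

*Proof.* (1) Each $f_G$ has boundedly many variables. By Lemma 2.4(1), the components of each $\theta_F$ therefore have DNFs of polynomial size. Let $P$ contain, for each side $F$, its least point and the least point of $F$ satisfying each meet in these DNFs. Given a solution $a(\psi)$, put
$$\psi'(p)=\bigvee\{\psi(q): q\in P,\ q\le p\}.$$
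Then $\psi'$ has DNFs of polynomial size, $\psi'\le\psi$, and $\psi'=\psi$ on $P$.

On $F$ we have $\psi(\bot_F)\le\psi'\le\psi$. So $\psi'|_F$ lies in the carrier $G$ of $\psi|_F$, and $f_G(\psi'|_F)\le\theta_F$. The reverse inequality holds because $P$ contains the minimal points at which each component of $\theta_F$ is $1$. Thus $a(\psi')$ is a solution. It can be checked in polynomial time, since monotone DNFs can be compared by subsumption.

(2) Take an instance of $\mathrm{Split}_4$ in the restricted form of Proposition 4.2, without making it tight. Use the context
$$b(y):[\,],\qquad a(t,z_0,z_1,z_2):[\,t=0\mapsto b(z_0\vee\mu(z_1,z_2))\,].$$
Define $\theta$ and $\tau$ as in Proposition 4.6. Put $a(\tau,\theta|_{j=0},\langle w\rangle)$ on $j=0$ and the restriction of $b(\theta)$ on every other side. Since $L$ is a DNF and $U$ is a CNF, all these terms have DNFs of polynomial size.

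The term $\langle r,r'\rangle$ is monotone in $r$ and antitone in $r'$. So (4) gives $\mu(\langle w\rangle)\le\theta|_{j=0}$, and the goal is well-formed. For a solution $s$ it also gives $\mu(\langle\widehat s\rangle)\le\theta$, so $a({\sim}j\wedge\tau,\theta,\langle\widehat s\rangle)$ solves the goal.

Conversely, any solution of the goal has $\mu(z_1,z_2)\le\theta$ on $i=0$. The functions $s$ defined in Proposition 4.6 then satisfy $w\le s$, $\bigwedge s\le L$ and $U\le\bigvee s$. ∎

## 6. Future and related work

Our classification concerns the hardest contexts of each dimension. The complexity over each individual context remains open, and in particular our PSPACE and NEXP lower bounds use connections in the context. The hard goals also have many variables, so they do not conflict with the good performance reported in [DCM26]. It would be worth testing whether the polynomial algorithms of §3 help that solver. For instance, Proposition 3.5 covers contorting the 2-sphere into total goals of any dimension, a problem for which they report an unsolved seven-dimensional instance.

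The closest earlier work is [DCM26], whose language and use of poset maps we have adopted. Rose and Licata [RL25] prove coNP-completeness of entailment between cofibrations, where no unknown terms have to be found. The step from PSPACE to NEXP parallels the result of Fung and Tan [FT23] for dependency quantified Boolean formulas with two and three existential variables. They too view their problems as succinct 2-SAT and 3-SAT. Contortions have no dependency sets, and monotonicity does that work in our reductions. The hardness of $\mathrm{Split}_3$ is related to that of solving inequalities over crowns [PT96], since $\mathbf I^3$ without its extreme points is a crown.

Contortion solving is also a form of equational unification. This has been studied for distributive lattices [GP94, Sof00] and De Morgan algebras [BC14]. Proposition 4.2 shows that unification with free constants in bounded distributive lattices is NEXP-hard with three unknowns. For Boolean algebras the corresponding problem is only $\Pi_2^p$-complete, with any number of unknowns [Baa98].
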